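\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][]{\noindent{\bf Proof #1:\;}}{\hfill$\Box$\medskip}

\title{Coordinatewise Adaptive Steps Without Replacement:\\ Exact Rates in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels proved that sampling without replacement, combined with a scalar Adagrad step based on a cube root, drives the squared gradient of a smooth nonconvex finite sum to $O(N^{-2/3}\log N)$ in $N$ epochs. We show that this rate does not extend to the coordinatewise steps of the original Adagrad, and we find the exact exponent for every power of the accumulator in $(0,1)$. The cube root gives $N^{-4/9}$ for a fixed order and $N^{-5/9}$ for random reshuffling. For a fixed order, no power improves on $N^{-1/2}$. For random reshuffling, the best power is $3/8$ and gives $N^{-9/16}$. The lower bounds use three functions of at most four variables.
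\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Learning models are usually trained by minimizing an average
\begin{align}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^p, \label{eq:problem}
\end{align}
with an algorithm which visits each term once per epoch and computes its step sizes from past gradients. Pauwels \cite{pauwels} showed that these two features work well together. He divides the step by the cube root of the accumulated squared gradient norms, in place of the usual square root. For smooth nonconvex terms, the smallest value of $\|\nabla F\|^2$ over $N$ epochs is then $O(N^{-2/3}\log N)$, for any order and without knowledge of the smoothness constant. Stochastic gradient descent with replacement has the rate $O(N^{-1/2})$ \cite{ghadimi}.

This result is for one step size shared by all coordinates, whereas Adagrad \cite{duchi} keeps one accumulator per coordinate. With replacement, the known bounds for the two variants have the same dependence on $N$ \cite{ward,defossez}, so one may expect the exponent $2/3$ to carry over. We show that it does not, and we determine what replaces it.

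\subsection{Problem setting}
We work in the smooth setting of \cite{pauwels}.
\begin{assumption}\label{ass:smooth}
Each $f_i$ is $M$-Lipschitz with $L$-Lipschitz gradient, and $F^*=\inf F$ is finite.
\end{assumption}
Fix $\eta,\delta>0$ and a power $\gamma\in(0,1)$. Steps are numbered by $k\ge1$. Epoch $K\ge0$ consists of the steps $I_K=\{nK+1,\dots,nK+n\}$, and $(i_k)_{k\in I_K}$ is a permutation of $1,\dots,n$. Superscripts denote coordinates. Starting from $z_1$ and $v_0^j=\delta$, the algorithm is
\begin{align}
g_k=\nabla f_{i_k}(\hat z_k),\quad v_k^j=v_{k-1}^j+(g_k^j)^2,\quad
\alpha_k^j=\eta\,(v_k^j)^{-\gamma},\quad z_{k+1}^j=z_k^j-\alpha_k^jg_k^j. \label{eq:algo}
\end{align}
We write $x_K=z_{nK+1}$ and $\alpha_0=\eta\delta^{-\gamma}$. We consider three sampling schemes.

\textbf{Arbitrary orders and delays:} the permutations are arbitrary, and for $k\in I_K$ the point $\hat z_k$ is any convex combination of $z_{nK+1},\dots,z_k$. This is the scheme of \cite{pauwels}. It contains the next two.

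\textbf{Fixed order:} $\hat z_k=z_k$, and all epochs use the same permutation. This covers the cyclic method and shuffling once.

\textbf{Random reshuffling:} $\hat z_k=z_k$, and the permutations are independent and uniform.

\subsection{Contributions}
Define
\begin{align*}
r_{\rm fix}(\gamma)=\begin{cases}2\gamma(1-\gamma),&\gamma\le\frac12,\\ 1-\gamma,&\gamma\ge\frac12,\end{cases}
\qquad
r_{\rm rr}(\gamma)=\begin{cases}2\gamma,&\gamma\le\frac14,\\ \gamma(3-4\gamma),&\frac14\le\gamma\le\frac12,\\ 1-\gamma,&\gamma\ge\frac12.\end{cases}
\end{align*}
We prove matching upper and lower bounds on $\min_{K<N}\|\nabla F(x_K)\|^2$, up to a logarithm at the single value $\gamma=1/2$.
\begin{itemize}
\item For arbitrary orders and delays the rate is $N^{-r_{\rm fix}(\gamma)}$. The lower bound already holds for fixed orders.
\item For random reshuffling the rate is $N^{-r_{\rm rr}(\gamma)}$.
\item For $\gamma<1/2$, each lower bound holds on a single problem, at all iterates simultaneously.
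\end{itemize}
The resulting exponents are as follows.
\begin{center}
\begin{tabular}{lccc}\toprule
& cube root & best power & best exponent\\\midrule
Scalar step, any order (upper bound \cite{pauwels}) & $2/3$ & & \\
Coordinatewise, random reshuffling & $5/9$ & $3/8$ & $9/16$\\
Coordinatewise, fixed order & $4/9$ & $1/2$ & $1/2$\\\bottomrule
\end{tabular}
\end{center}

\subsection{Relation to existing literature}
For prescribed scalar steps, the exponent $2/3$ was also obtained in \cite{nguyen,mishchenko}. In these bounds, random reshuffling improves at most the dependence on $n$. The lower bounds of \cite{safran,rajput,cha,liu} for sampling without replacement concern prescribed scalar steps and suboptimality of the objective. Our results separate random reshuffling from fixed orders by a power of $N$, even when $\gamma$ is optimized for each.

Coordinatewise Adagrad has the nonconvex rate $O(N^{-1/2}\log N)$ \cite{defossez,wang}. Other powers are studied in \cite{li}, and a coordinatewise cube root is used with a different weighting in \cite{defazio}. Shuffled versions of Adagrad are analysed in \cite{huang,wang}. The lower bounds for Adagrad in \cite{jiang,crawshaw,ou} rely on stochastic oracles whose noise does not cancel over an epoch. We know of no earlier lower bound for \eqref{eq:algo} which exploits sampling without replacement, and of no upper bound with exponent above $1/2$ under Assumption \ref{ass:smooth} alone.

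The proofs borrow several ideas. Our Lyapunov function for random reshuffling is a version of the modified loss of \cite{smith} which needs no second derivatives. Drori and Shamir \cite{drori} obtain lower bounds by letting noise raise the objective while another coordinate descends, using a dimension which grows with the horizon. We use the same balance in fixed dimension. The objective is raised by a Lie bracket effect, familiar in control \cite{durr}, or by a ratchet which switches between two potentials, as in models of molecular motors \cite{chauwin,reimann}. The example in Claim \ref{claim:easy}(i) is in the spirit of the piecewise quadratic construction of \cite{rajput}.

\subsection{Preliminary results}
In this subsection and in Section \ref{sec:upper}, the positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $n,p,L,M,\gamma,\eta,\delta$ and $F(x_0)-F^*$. Their values may change from line to line. For each epoch, set
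\begin{align*}
H_K=\mathrm{diag}(\alpha_{nK}^j)_{j=1}^p,\quad \Delta_K=\mathrm{tr}(H_K-H_{K+1}),\quad
D_K^j=\sum_{k\in I_K}(g_k^j)^2,\quad s_K=\sum_{k\in I_K}\|z_{k+1}-z_k\|^2.
\end{align*}
The matrix $H_K$ is known when epoch $K$ starts. Given a horizon $N\ge2$, let
\begin{align*}
\Theta(V)=1+\int_1^Vt^{-2\gamma}dt,\quad V_N=\Theta(N),\quad W_N=\Theta(V_N),\quad
E_K^j=\begin{cases}D_K^j&\text{if }v_{nK}^j\le V_N,\\ s_K&\text{otherwise.}\end{cases}
\end{align*}
For $\gamma<1/2$ we have $V_N\asymp N^{1-2\gamma}$ and $W_N\asymp N^{(1-2\gamma)^2}$. Both are $O(\log N)$ for $\gamma=1/2$ and bounded for $\gamma>1/2$. The following is proved in Appendix \ref{app:upper}.
\begin{claim}\label{claim:sums}
Under Assumption \ref{ass:smooth}, for all orders and delays, $\alpha_{nK}^j\ge cN^{-\gamma}$ for $K<N$, and
\begin{align}
\sum_{K\ge0}\Delta_K\le C,\qquad \sum_{K<N}s_K\le CV_N,\qquad \sum_{K<N}\sum_j(\alpha_{nK}^j)^2E_K^j\le CW_N. \label{eq:sums}
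\end{align}
Moreover, for each $C_0>0$, with $C$ depending also on $C_0$,
\begin{align}
\sum_{K\ge0}\sum_j\left(C_0(\alpha_{nK}^j)^2-\tfrac14\alpha_{nK}^j\right)_+D_K^j\le C. \label{eq:absorb}
\end{align}
\end{claim}

\section{Upper bounds}\label{sec:upper}
\subsection{Complexity estimates}
\begin{theorem}\label{th:upper}
Let Assumption \ref{ass:smooth} hold, $\gamma\ne1/2$ and $N\ge2$.
\begin{itemize}
\item[(i)] For all orders and delays, $\frac1N\sum_{K<N}\|\nabla F(x_K)\|^2\le CN^{-r_{\rm fix}(\gamma)}$.
\item[(ii)] For random reshuffling, $\frac1N\sum_{K<N}\EE\|\nabla F(x_K)\|^2\le CN^{-r_{\rm rr}(\gamma)}$.
\end{itemize}
For $\gamma=1/2$, both bounds hold with an additional factor $\log N$.
\end{theorem}

\subsection{Discussion of the rates}
The following informal computation explains the exponents for $\gamma<1/2$. A coordinate whose partial derivatives are of order one oscillates within an epoch with amplitude $N^{-\gamma}$. This can perturb the partial derivative in a second coordinate by $N^{-\gamma}$. If the second coordinate sees nothing larger, its accumulator is only of order $V_N$, so it responds with the much larger step size $V_N^{-\gamma}$.

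Over $N$ epochs, a systematic perturbation can then raise the objective by $V_N^{1-\gamma}$, and a centered one by $V_N^{1-2\gamma}$. These increases play the role of the initial gap $F(x_0)-F^*$. Dividing them by $N^{1-\gamma}$, the sum of the smallest steps, gives $N^{-2\gamma(1-\gamma)}$ and $N^{-\gamma(3-4\gamma)}$. A scalar step avoids this effect because the first coordinate also slows down the second.

\subsection{Proofs of the estimates}
We write $\|x\|_H^2=\langle x,Hx\rangle$.

\medskip
\begin{proof}[of Theorem \ref{th:upper}(i)]
Let $G_K=\sum_{k\in I_K}g_k$ and $e_K=G_K-n\nabla F(x_K)$. Since $\|\hat z_k-x_K\|^2\le ns_K$ for $k\in I_K$, we have $\|e_K\|^2\le Cs_K$. We also have $(G_K^j)^2\le nD_K^j$ and $x_{K+1}-x_K=-H_KG_K+O(\Delta_K)$. Write $\alpha,G,e$ for $\alpha_{nK}^j,G_K^j,e_K^j$. The descent lemma gives, for some constant $C_0$,
\begin{align*}
n\big(F(x_{K+1})-F(x_K)\big)\le{}&-\tfrac12\|G_K\|_{H_K}^2+\sum_j\left(\alpha|e||G|-\tfrac14\alpha G^2\right)\\
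&+\sum_j\left(C_0\alpha^2-\tfrac14\alpha\right)G^2+C\Delta_K.
\end{align*}
By Claim \ref{claim:sums}, the second line sums over $K$ to at most $C$. The term $\alpha|e||G|-\frac14\alpha G^2$ is nonpositive unless $|G|\le4|e|$. In that case $G^2\le C\min\{D_K^j,s_K\}\le CE_K^j$, so the term is at most $C\sqrt{s_K}\,\alpha\sqrt{E_K^j}$. The Cauchy--Schwarz inequality and \eqref{eq:sums} now give $\sum_{K<N}\|G_K\|^2_{H_K}\le C\sqrt{V_NW_N}$. Since $n\nabla F(x_K)=G_K-e_K$, we obtain
\begin{align*}
\sum_{K<N}\|\nabla F(x_K)\|^2\le C\left(N^\gamma\sqrt{V_NW_N}+V_N\right).
\end{align*}
The result follows from the orders of $V_N$ and $W_N$.
\end{proof}

For random reshuffling, we compare an epoch with one whose step sizes are frozen. Let $H$ be diagonal with entries in $[0,\alpha_0]$, let $x\in\RR^p$, and let $\prec$ be a uniformly random order on $\{1,\dots,n\}$. Define, successively along this order,
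\begin{align*}
y_i=x-H\sum_{l\prec i}q_l,\qquad q_i=\nabla f_i(y_i),\qquad e_i=q_i-\nabla f_i(x).
\end{align*}
Set $\bar G=\EE_\prec\sum_iq_i$, $\sigma^2=\EE_\prec\sum_i\|He_i\|^2$, and
\begin{align*}
\Phi_H(x)=\EE_\prec\sum_i\big[f_i(y_i)-\langle\nabla f_i(x),y_i-x\rangle\big]-\frac14\sum_{i\ne l}\langle\nabla f_i(x),H\nabla f_l(x)\rangle.
\end{align*}
The next claim, proved in Appendix \ref{app:upper}, says that $\bar G$ is nearly the gradient of $\Phi_H$.
\begin{claim}\label{claim:potential}
We have $\Phi_0=nF$ and $|\Phi_H(x)-\Phi_{H'}(x)|\le C\|H-H'\|$. With $\bar G$ and $\sigma$ evaluated at $(x,H)$, for all $\xi\in\RR^p$,
\begin{align*}
\Phi_H(x+\xi)\le\Phi_H(x)+\langle\bar G,\xi\rangle+C(\sigma^2+\|\xi\|^2).
\end{align*}
\end{claim}

\begin{proof}[of Theorem \ref{th:upper}(ii)]
Let $\EE_K$ be the expectation conditional on the epochs before $K$. Consider the frozen epoch at $(x_K,H_K)$, with the order actually drawn, and let $\bar G_K,\sigma_K$ be the associated quantities. By induction along the order, $g_k=q_{i_k}+O(\Delta_K)$ for $k\in I_K$. Hence $x_{K+1}-x_K=-H_K\sum_iq_i+O(\Delta_K)$. The vector $H_K\sum_iq_i$ has conditional mean $H_K\bar G_K$ and variance at most $n\sigma_K^2$. Claim \ref{claim:potential} therefore gives
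\begin{align}
\EE_K\Phi_{H_{K+1}}(x_{K+1})\le\Phi_{H_K}(x_K)-\|\bar G_K\|_{H_K}^2+C_0\|H_K\bar G_K\|^2+C\sigma_K^2+C\EE_K\Delta_K. \label{eq:rrdescent}
\end{align}
Each index comes first with probability $1/n$, so $(\partial_jf_i(x_K))^2\le n\EE_KD_K^j$. Together with $q_{i_k}=g_k+O(\Delta_K)$ and smoothness, this yields
\begin{align}
(\bar G_K^j)^2+\EE_K\sum_i(e_i^j)^2\le C\EE_K[D_K^j+\Delta_K],\qquad
\EE_K\sum_i\|e_i\|^2\le C\EE_K[s_K+\Delta_K]. \label{eq:twobounds}
\end{align}
The case which applies in the definition of $E_K^j$ is known before epoch $K$. Using the corresponding bound in \eqref{eq:twobounds} for each $j$, we get
\begin{align*}
\sigma_K^2\le C\EE_K\Big[\sum_j(\alpha_{nK}^j)^2E_K^j+\Delta_K\Big],
\end{align*}
and so $\EE\sum_{K<N}\sigma_K^2\le CW_N$. By \eqref{eq:absorb} and \eqref{eq:twobounds}, the expected sum of $C_0\|H_K\bar G_K\|^2-\frac14\|\bar G_K\|^2_{H_K}$ is at most $C$. Since $|\Phi_H-nF|\le C$, summing \eqref{eq:rrdescent} gives $\EE\sum_{K<N}\|\bar G_K\|_{H_K}^2\le CW_N$. Finally $n\nabla F(x_K)=\bar G_K-\EE_K\sum_ie_i$, so
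\begin{align*}
\EE\sum_{K<N}\|\nabla F(x_K)\|^2\le C\left(N^\gamma W_N+V_N\right).
\end{align*}
For $\gamma<1/2$, the right side is of order $N\,(N^{-\gamma(3-4\gamma)}+N^{-2\gamma})$. The other cases are immediate.
\end{proof}

\section{Lower bounds}
\subsection{Main result}
A \emph{problem} is a family $f_1,\dots,f_n$ satisfying Assumption \ref{ass:smooth}, together with an initial point. Throughout this section $\hat z_k=z_k$, and $\eta,\delta>0$ are arbitrary.

\begin{theorem}\label{th:fix}
Let $\gamma<1/2$. There are a problem with $n=p=3$ and a constant $c>0$ such that, for each of the six fixed orders,
\begin{align*}
\|\nabla F(z_k)\|^2\ge c\,k^{-2\gamma(1-\gamma)}\qquad\text{for all }k\ge1.
\end{align*}
\end{theorem}

\begin{theorem}\label{th:rr}
Let $\gamma<1/2$. There are a problem with $n=3$, $p=4$ and a constant $c>0$ such that, under random reshuffling, with probability at least $0.99$,
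\begin{align*}
\|\nabla F(z_k)\|^2\ge c\,k^{-\gamma(3-4\gamma)}\qquad\text{for all }k\ge1.
\end{align*}
\end{theorem}

The remaining ranges of $\gamma$ are covered by two simple examples, given in Appendix \ref{app:lower}.
\begin{claim}\label{claim:easy}
Let $\gamma\in(0,1)$ and $n=3$. There is $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] On some problem with $p=2$, $\|\nabla F(z_k)\|^2\ge ck^{-2\gamma}$ for all $k$ and all orders.
\item[(ii)] For each $N$, on some problem with $p=1$, $M\le3$, $L\le1$ and $F(x_0)-F^*\le1$, we have $\|\nabla F(z_k)\|^2\ge cN^{-(1-\gamma)}$ for all $k\le3N$ and all orders.
\end{itemize}
\end{claim}

\begin{corollary}
For every $\gamma\in(0,1)$, neither exponent in Theorem \ref{th:upper} can be increased. This remains true if the average over epochs is replaced by the minimum, and if (i) is restricted to fixed orders. The best exponents over all powers are $r_{\rm fix}(1/2)=1/2$ and $r_{\rm rr}(3/8)=9/16$.
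\end{corollary}

\subsection{Proof of the main result}
Replacing $f_i$ by $\tau f_i(\cdot/\tau)$, $z_1$ by $\tau z_1$ and $\eta$ by $\tau\eta$ multiplies the iterates by $\tau$ and leaves the gradients unchanged. We may therefore assume $\alpha_0=1/100$. The constructions contain a small parameter $\varepsilon$ and are analysed up to a time $T$. \emph{Constants never depend on $\varepsilon$, on $T$, or on the orders.}

Set $(\xi_1,\xi_2,\xi_3)=(1,1,-2)$. The partial sums of $\xi_{i_k}$ are bounded by $2$ and step sizes are nonincreasing, so summation by parts gives, for every coordinate $j$,
\begin{align}
\Big|\sum_{l<k}\alpha_l^j\xi_{i_l}\Big|\le2\alpha_0. \label{eq:abel}
\end{align}

\subsubsection*{From increasing values to large gradients}
It suffices to find problems on which the algorithm increases the objective at a polynomial rate.
\begin{lemma}\label{lem:transfer}
Let $h_1,h_2,h_3$ be Lipschitz on $\RR^d$ with Lipschitz gradients, let $h$ be their average, and let $0<\beta<1-\gamma$. Suppose that, for all order sequences in a set $\mathcal O$, the iterates satisfy $h(z_k)\ge c_1k^\beta-C_1$ for all $k$, where $c_1>0$. Then there are a problem on $\RR^{d+1}$ and $c_2>0$ such that $\|\nabla F\|^2\ge c_2k^{-(1-\gamma-\beta)}$ at the $k$-th iterate, for all $k$ and all sequences in $\mathcal O$.
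\end{lemma}
\begin{proof}
Let $\kappa=(1-\gamma-\beta)/(1-\gamma+\beta)\in(0,1)$ and $R(y)=\varepsilon\int_0^y(1+s^2)^{-\kappa/2}ds$, with $0<\varepsilon\le1/2$. Run the algorithm on $h_i(z)+\xi_iy-R(y)$ from $(z_1,0)$. Steps are coordinatewise, so the sequence $z_k$ is unchanged. Since $|g_k^y|\ge1/2$, we have $\alpha_k^y\le Ck^{-\gamma}$.

Let $\bar y_k=\sum_{l<k}\alpha_l^yR'(y_l)\ge0$. By \eqref{eq:abel}, $|y_k-\bar y_k|\le2\alpha_0$, so
\begin{align*}
0\le\bar y_{k+1}-\bar y_k\le Ck^{-\gamma}(1+\bar y_k)^{-\kappa}.
\end{align*}
The increments of $(1+\bar y_k)^{1+\kappa}$ are thus at most $Ck^{-\gamma}$, which gives $1+|y_k|\le Ck^{(1-\gamma+\beta)/2}$. It follows that
\begin{align*}
R(y_k)\le C\varepsilon k^\beta,\qquad R'(y_k)^2\ge c\varepsilon^2k^{-(1-\gamma-\beta)}.
\end{align*}
Fix $\varepsilon$ so small that $h(z_k)-R(y_k)\ge-C_1$ for all $k$ and all sequences in $\mathcal O$. Let $\chi$ be smooth, equal to the identity on $[-C_1-1,\infty)$ and constant near $-\infty$. Define
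\begin{align*}
f_i(z,y)=h_i(z)-h(z)+\xi_iy+\chi\big(h(z)-R(y)\big).
\end{align*}
These functions are Lipschitz with Lipschitz gradients, and $F=\chi(h-R)$ is bounded below. For sequences in $\mathcal O$, the truncation does not affect the trajectory. Along it, $\partial_yF=-R'(y_k)$.
\end{proof}

\subsubsection*{A force determined by the order}
Let $\gamma<1/2$ and set
\begin{align*}
\mu=\gamma(1-2\gamma)\in(0,\gamma),\qquad \omega_i=-2\pi i/3.
\end{align*}
Let $\psi$ be smooth, compactly supported, and equal to the identity on $[-3,3]$. Both constructions start at the origin and have the form
\begin{align}
h_i(w,u,t)=\psi(w)\cos(u+\omega_i)+\tfrac12\psi(w)^2+\tfrac\lambda2\psi(u)^2+U(u,t),\qquad i=1,2,3. \label{eq:family}
\end{align}
Here $\lambda\in\{0,1\}$, and $U$ is Lipschitz with Lipschitz gradient and $|\partial_uU|\le1$. The cosines sum to zero, so $h\ge U$.

Write $a_k=\alpha_k^u$, $b_k=\alpha_k^w$ and $d_k=\partial_uU(u_k,t_k)$. If $k$ is the first step of an epoch, let $\zeta_k=\pm1$ be the signature of the permutation $(i_k,i_{k+1},i_{k+2})$. The following claim, proved in Appendix \ref{app:lower}, shows that each epoch pushes $u$ in the direction $\zeta_k$.

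\begin{claim}\label{claim:motor}
For all orders and all $k$, we have $|w_k|\le1$, $\lambda|u_k|\le2$, $b_k\asymp k^{-\gamma}$, and
\begin{align}
g_k^w=w_k+\cos(u_k+\omega_{i_k}),\qquad g_k^u=-w_k\sin(u_k+\omega_{i_k})+\lambda u_k+d_k. \label{eq:grads}
\end{align}
Let $T$ be a multiple of $3$ and suppose that $|d_k|\le k^{-\gamma}$ for $k\le T$. Then, for $k\le T$,
\begin{align*}
|w_k|+\lambda|u_k|+|g_k^u|\le Ck^{-\gamma},\qquad a_k\ge ck^{-\mu}.
\end{align*}
If in addition $k$ is the first step of an epoch, then
\begin{align}
\sum_{l=k}^{k+2}g_l^u&=-\frac{\sqrt3}4\zeta_kb_k+\sum_{l=k}^{k+2}(\lambda u_l+d_l)+O(k^{-2\gamma}), \label{eq:force}\\
u_{k+3}-u_k&=-a_k\sum_{l=k}^{k+2}g_l^u+O(a_kk^{-2\gamma}). \label{eq:move}
\end{align}
\end{claim}

\subsubsection*{Fixed order}
For a fixed order the force has a constant sign, and it pushes $u$ up a gentle slope.

\medskip
\begin{proof}[of Theorem \ref{th:fix}]
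In \eqref{eq:family}, omit the variable $t$ and take
\begin{align*}
\lambda=0,\qquad U(u)=\varepsilon(1+u^2)^{(1-\kappa)/2},\qquad \kappa=\frac{\gamma}{1-\gamma-\mu},\qquad 0<\varepsilon\le1.
\end{align*}
We have $\kappa\in(0,1)$ because $1-2\gamma-\mu=(1-\gamma)(1-2\gamma)>0$. Let $\zeta$ be the signature of the order. Choose a constant $c_0\in(0,1]$ with $c_0k^{-\gamma}\le b_k/30$ for all $k$.

Let $T\ge0$ be a multiple of $3$, and suppose that $|d_k|\le c_0k^{-\gamma}$ for $k\le T$. By \eqref{eq:force} and \eqref{eq:move}, for each epoch starting at $k\le T$,
\begin{align*}
\zeta(u_{k+3}-u_k)\ge a_kb_k\left(\frac{\sqrt3}4-\frac1{10}-Ck^{-\gamma}\right).
\end{align*}
This is at least $ck^{-\gamma-\mu}$ once $k$ exceeds a constant. Each step moves $u$ by at most $4\alpha_0$, so $\zeta u_k\ge ck^{1-\gamma-\mu}-C$ for $k\le T+3$. Consequently,
\begin{align}
(1+u_k^2)^{1/2}\ge ck^{1-\gamma-\mu},\qquad |d_k|\le\varepsilon(1+u_k^2)^{-\kappa/2}\le C\varepsilon k^{-\gamma}\qquad(k\le T+3). \label{eq:climb}
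\end{align}
Fix $\varepsilon$ with $C\varepsilon\le c_0$. By induction on $T$, \eqref{eq:climb} holds for all $k$. Hence $h(z_k)\ge U(u_k)\ge c\varepsilon k^{\beta}$ with $\beta=(1-\gamma)(1-2\gamma)$. Lemma \ref{lem:transfer} applies, and $1-\gamma-\beta=2\gamma(1-\gamma)$.
\end{proof}

\subsubsection*{Random reshuffling}
The signs $\zeta_k$ are now independent and uniform. We take $\lambda=1$, so that $u$ fluctuates around zero. We design $U$ so that these fluctuations move $t$ uphill, through a sequence of intervals to which it never returns.

\medskip
\begin{proof}[of Theorem \ref{th:rr}]

\textbf{Step 1: the ratchet.} For $0<\varepsilon\le1/20$ and $j,k\ge1$, set
\begin{align*}
\rho_k=k^{-\gamma-\mu/2},\qquad \kappa=\frac{\gamma+\mu/2}{1-\mu},\qquad \ell_j=\varepsilon j^{-\kappa}.
\end{align*}
Then $(1-\mu)(1-2\kappa)=(1-2\gamma)^2$, so $\kappa<1/2$. Let $\tau_1=0$ and $\tau_{j+1}=\tau_j+2\pi\ell_j$, so that $\tau_j\to\infty$. We call $[\tau_j,\tau_{j+1})$ the $j$-th \emph{tooth}. On it, put $\phi=(t-\tau_j)/\ell_j$. The tooth has a first half $0\le\phi<\pi$ and a second half $\pi\le\phi<2\pi$.

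Let $\ell(t)$ be the piecewise affine function with $\ell(\tau_j)=\ell_j$. On the $j$-th tooth, $\ell_j/2\le\ell(t)\le\ell_j$. Let $S\colon\RR\to[-1,1]$ be smooth, with $|S'|\le2$ and $S(s)=\mathrm{sign}(s)$ for $|s|\ge1$. Define $P$ by $P(0)=0$ and $P'(t)=4\ell_j\sin^2\phi-\ell(t)$ on the $j$-th tooth, and set there
\begin{align*}
U(u,t)=P(t)+4\ell_j^2(1-\cos\phi)\,S(u/\ell_j).
\end{align*}
For $t<0$, set $U=-\ell_1t$. At $t=\tau_j$ the gradient equals $(0,-\ell_j)$ from both sides, and second derivatives are bounded uniformly over the teeth. Thus $U$ has Lipschitz gradient. On the $j$-th tooth both partial derivatives are at most $20\ell_j\le1$ in absolute value, and
\begin{align*}
-\partial_tU=\ell(t)-4\ell_j\sin\phi\,\big(\sin\phi+S(u/\ell_j)\big).
\end{align*}
Assign the sign $\varsigma=-1$ to first halves and $\varsigma=1$ to second halves. We use three properties.
\begin{itemize}
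\item[(a)] The sequence $t_k$ never returns to an earlier half tooth. Indeed, if $t$ lies in a half tooth with left endpoint $e$, then $\ell_j|\sin\phi|\le t-e$. Hence $\partial_tU\le8(t-e)$, while step sizes are at most $1/100$.
\item[(b)] In a half of the $j$-th tooth with sign $\varsigma$, if $\varsigma u\ge\ell_j$ then $-\partial_tU\ge\ell_j/2$.
\item[(c)] We have $P(\tau_{j+1})-P(\tau_j)\ge2\pi\ell_j^2$. Hence $U\ge2\pi\sum_{i<j}\ell_i^2-C$ on the $j$-th tooth.
\end{itemize}
Let $j_k$ be the index of the tooth containing $t_k$. The estimates of Steps 2 and 3 concern steps $k\le T$, where $T$ is a multiple of $3$, and are made under the hypothesis
\begin{align}
20\,\ell_{j_k}\le\rho_k\qquad\text{for all }k\le T. \label{eq:boot}
\end{align}

\textbf{Step 2: the step sizes.} By \eqref{eq:boot}, $|d_k|$ and $|g_k^t|$ are at most $\rho_k$. Therefore Claim \ref{claim:motor} applies, and $v_k^t\le Ck^{1-2\gamma-\mu}$. This gives
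\begin{align}
\alpha_k^t\ge ck^{-\mu+\gamma\mu}. \label{eq:tstep}
\end{align}
Consider an epoch starting at $k$ and let $\Gamma=\sum_{l=k}^{k+2}|g_l^u|$. Note that $k^{-2\gamma}\le\rho_k$. At the step $l$ with $i_l=3$, \eqref{eq:grads} gives $g_l^u=u_l+O(\rho_k)$. The values of $u$ in the epoch differ by at most $\Gamma$, so each has absolute value at most $2\Gamma+C\rho_k$. Then \eqref{eq:force} gives $\frac{\sqrt3}4b_k\le7\Gamma+C\rho_k$.

Since $\rho_k=o(k^{-\gamma})$, we get $\Gamma\ge ck^{-\gamma}$ once $k$ exceeds a constant. Hence $v_k^u\ge ck^{1-2\gamma}$, and so $a_k\asymp k^{-\mu}$. In particular $u$ varies by $O(k^{-\gamma-\mu})=O(\rho_k)$ within an epoch. Equations \eqref{eq:force} and \eqref{eq:move} become
\begin{align}
u_{k+3}=(1-3a_k)u_k+\frac{\sqrt3}4a_kb_k\zeta_k+O(a_k\rho_k). \label{eq:ar}
\end{align}

\textbf{Step 3: favorable windows.} Define $k_1=1$, $\nu_m=\lceil k_m^\mu\rceil$ and $k_{m+1}=k_m+6\nu_m$. \emph{Window} $m$ consists of the steps $k_m\le k<k_{m+1}$, that is, of $2\nu_m$ epochs. We have $k_{m+1}/k_m\to1$. Also $k_{m+1}^{1-\mu}-k_m^{1-\mu}\le12$, so $k_{m+1}^{1-\mu}\le13m$.

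Let $\varsigma_m$ be the sign of the half tooth containing $t_{k_m}$. For $0\le i\le2\nu_m$, set
\begin{align*}
X_i^m=\frac{\varsigma_m}{\sqrt{\nu_m}}\sum_{l=0}^{i-1}\zeta_{k_m+3l},\qquad Z_m=\max_i|X_i^m|,\qquad Q_i=\frac{\varsigma_mu_{k_m+3i}}{\rho_{k_m}}.
\end{align*}
For a window contained in $[1,T]$, \eqref{eq:ar} reads
\begin{align*}
Q_i=(1-\theta_i)Q_{i-1}+A_i(X_i^m-X_{i-1}^m)+O(1/\nu_m).
\end{align*}
Here $\theta_i\asymp1/\nu_m$, $\theta_i\le3/100$, and $A_i\in[c,C]$ is nonincreasing in $i$. Let $\Pi_i=\prod_{l\le i}(1-\theta_l)$. Then $c\le\Pi_i\le1$, $\Pi_{2\nu_m}\le1-c$, and
\begin{align}
\frac{Q_i}{\Pi_i}=Q_0+\sum_{l=1}^i\frac{A_l}{\Pi_l}(X_l^m-X_{l-1}^m)+O(1). \label{eq:solve}
\end{align}
The weights $A_l/\Pi_l$ lie in $[c,C]$. As a product of two bounded monotone sequences, they have total variation at most $C$. Summation by parts bounds the sum in \eqref{eq:solve} by $CZ_m$ in absolute value. This bound is pathwise, so the dependence of the weights on the signs is harmless.

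Let $Y_m=|u_{k_m}|/\rho_{k_m}$. We have $\rho_{k_m}/\rho_{k_{m+1}}\to1$, and $|u_k|\le2$ controls any fixed number of initial windows. Hence there is a constant $\vartheta\in(0,1)$ such that $Y_{m+1}\le\vartheta Y_m+C(1+Z_m)$. Since $Y_1=0$,
\begin{align*}
Y_m\le C\bar Y_m,\qquad\text{where }\bar Y_m=\sum_{l<m}\vartheta^{m-1-l}(1+Z_l).
\end{align*}
For a constant $\Lambda$ to be chosen, call window $m$ \emph{favorable} if
\begin{align}
\bar Y_m\le\frac8{1-\vartheta}\qquad\text{and}\qquad\max_{i\le2\nu_m}\left|X_i^m-\frac{\Lambda i}{\nu_m}\right|<1. \label{eq:fav}
\end{align}
On such a window, apply summation by parts to $X_l^m-\Lambda l/\nu_m$ in \eqref{eq:solve}. We obtain $Q_i/\Pi_i\ge c\Lambda-C$ for $i\ge\nu_m$, with $c,C$ independent of $\Lambda$. Since $u$ varies by $O(\rho_k)$ within an epoch, we can fix $\Lambda$ so that $\varsigma_mu_k\ge\rho_{k_m}\ge\ell_{j_{k_m}}$ at each of the last $3\nu_m$ steps of the window.

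By \eqref{eq:tstep}, the sum of $\alpha_k^t$ over these steps is at least $ck_m^{\gamma\mu}$. It exceeds $2\pi$ for $m\ge m_1$, where $m_1$ is a constant. A half of the $j$-th tooth has length $\pi\ell_j$. By (a) and (b), during each favorable window $m\ge m_1$ contained in $[1,T]$, the variable $t$ therefore advances to a later half tooth.

\textbf{Step 4: counting favorable windows.} This step does not use \eqref{eq:boot}. The sign $\varsigma_m$ is determined before window $m$, so the $X^m$ are independent rescaled simple random walks. In particular, the law of the set of favorable windows does not depend on $\varepsilon$. We use standard results, for which see \cite{durrett}.

Doob's inequality gives $\EE Z_m^2\le8$. By Kolmogorov's strong law, the averages of $1+Z_m$ almost surely have upper limit at most $4$. Those of $\bar Y_m$ then have upper limit at most $4/(1-\vartheta)$. So the first condition in \eqref{eq:fav} holds on a set of lower density at least $1/2$.

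This first condition depends only on earlier windows, and the second is independent of them. By Donsker's theorem, the probability of the second has lower limit at least
\begin{align*}
p_0=\mathbb P\Big(\sup_{s\le2}|B_s-\Lambda s|<1\Big)>0,
\end{align*}
where $B$ is a Brownian motion. By the strong law for bounded martingale differences, favorable windows almost surely have lower density at least $p_0/2$. Hence there is a constant $C_2$ such that the following event $\mathcal O$ has probability at least $0.99$: for every $m$, at least $p_0m/4-C_2$ of the first $m$ windows are favorable.

\textbf{Step 5: conclusion.} Work on $\mathcal O$ and assume \eqref{eq:boot}, which is void for $T=0$. Let $k\le T+3$ belong to window $m$. The first $m-1$ windows are contained in $[1,T]$, so Step 3 and (a) give
\begin{align}
j_k\ge\max\left\{1,\ \tfrac12\left(\tfrac{p_0}4(m-1)-C_2-m_1\right)\right\}\ge cm\ge ck^{1-\mu}. \label{eq:teeth}
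\end{align}
Thus $\ell_{j_k}\le C\varepsilon\rho_k$. Fix $\varepsilon$ with $20C\varepsilon\le1$. Then \eqref{eq:boot} holds with $T+3$ in place of $T$. By induction, \eqref{eq:teeth} holds on $\mathcal O$ for all $k$. Property (c) gives
\begin{align*}
h(z_k)\ge c\varepsilon^2j_k^{1-2\kappa}-C\ge c\varepsilon^2k^{(1-2\gamma)^2}-C.
\end{align*}
Lemma \ref{lem:transfer} applies with $\beta=(1-2\gamma)^2$, and $1-\gamma-\beta=\gamma(3-4\gamma)$.
\end{proof}

\subsection{Discussion of the lower bounds}
The examples satisfy the hypotheses of \cite[Corollary 5]{pauwels}. The scalar cube root method of that paper therefore reaches $O(N^{-2/3}\log N)$ on the same problems. The loss requires neither delays, nor a large dimension, nor a large $n$. Since the bounds hold at every step, no rule for selecting an iterate avoids it.

The parameters $\eta$ and $\delta$ are arbitrary but independent of the horizon, as for the adaptive method of \cite{pauwels}. The results say nothing about parameters tuned to $N$. In Theorems \ref{th:fix} and \ref{th:rr} the iterates are unbounded, which Assumption \ref{ass:smooth} allows, and better rates may hold for bounded sequences. We have not optimized the dependence on $n$ and $p$, or closed the logarithmic gap at $\gamma=1/2$.

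\section{Conclusion}
We have determined the worst case exponent of coordinatewise Adagrad without replacement for every power in $(0,1)$. No power attains the exponent $2/3$ of the scalar method. With a fixed order, the usual square root is optimal and the gain over sampling with replacement disappears. Random reshuffling recovers part of the gain, with the power $3/8$. It would be interesting to know whether another ordering scheme recovers all of it.

\appendix
\section{Proofs for the upper bounds}\label{app:upper}

\begin{proof}[of Claim \ref{claim:sums}]
We have $D_K^j\le nM^2$, so $v_{nK}^j\le CN$ for $K<N$. This gives the lower bound on the steps. The sum of the $\Delta_K$ telescopes and is at most $p\alpha_0$.

Since $v_{nK}^j\ge\delta$, we have $v_{nK+n}^j\le Cv_{nK}^j$. Comparison with an integral gives, for every $V\ge1$,
\begin{align}
\sum_{K:\ v_{nK}^j\le V}(\alpha_{nK}^j)^2D_K^j\le C\int_\delta^{\delta+V+nM^2}t^{-2\gamma}dt\le C\Theta(V). \label{eq:integral}
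\end{align}
Note that $\Theta(V)\ge V^{1-2\gamma}$, which implies $\Theta(CN)=O(\Theta(N))$. As $s_K\le\sum_j(\alpha_{nK}^j)^2D_K^j$, taking $V=CN$ in \eqref{eq:integral} proves the second bound in \eqref{eq:sums}.

For the third bound, the terms with $v_{nK}^j\le V_N$ contribute at most $CW_N$ by \eqref{eq:integral}. The others contribute at most $CV_N^{-2\gamma}\sum_{K<N}s_K\le CV_N^{1-2\gamma}\le CW_N$. Finally, the summand in \eqref{eq:absorb} vanishes once $v_{nK}^j$ exceeds a constant, so \eqref{eq:integral} applies with $V$ constant.
\end{proof}

\begin{proof}[of Claim \ref{claim:potential}]
The gradients are bounded and Lipschitz. By induction along the order, $y_i$ and $q_i$ are $C$-Lipschitz functions of $(x,H)$. Hence $\bar G$ and $\sigma$ are $C$-Lipschitz in $x$, and $\Phi_H(x)$ is $C$-Lipschitz in $H$. For $H=0$ we have $y_i=x$, so $\Phi_0=nF$.

Let $x$ move along a segment with velocity $\xi$, and write $a_i=\nabla f_i(x)$. All the quantities involved are Lipschitz in time, hence differentiable almost everywhere, with $\|\dot a_i\|+\|\dot q_i\|\le C\|\xi\|$. Using $q_i=a_i+e_i$,
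\begin{align*}
\frac d{dt}\big[f_i(y_i)-\langle a_i,y_i-x\rangle\big]
&=\langle q_i,\xi\rangle+\langle e_i,\dot y_i-\xi\rangle-\langle\dot a_i,y_i-x\rangle\\
&=\langle q_i,\xi\rangle+\sum_{l\prec i}\langle\dot a_i,Ha_l\rangle+\sum_{l\prec i}\big(\langle\dot a_i,He_l\rangle-\langle He_i,\dot q_l\rangle\big).
\end{align*}
Sum over $i$ and average over the order. For $l\ne i$, the event $l\prec i$ has probability $1/2$. The middle term thus contributes
\begin{align*}
\frac12\sum_{i\ne l}\langle\dot a_i,Ha_l\rangle=\frac14\,\frac d{dt}\sum_{i\ne l}\langle a_i,Ha_l\rangle,
\end{align*}
which cancels the derivative of the second part of $\Phi_H$. The last term contributes $O(\sigma\|\xi\|)$. Therefore $\frac d{dt}\Phi_H=\langle\bar G,\xi\rangle+O(\sigma\|\xi\|)$ almost everywhere. Integrating over $[0,1]$ and using the Lipschitz continuity of $\bar G$ and $\sigma$ proves the inequality.
\end{proof}

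\section{Proofs for the lower bounds}\label{app:lower}

\begin{proof}[of Claim \ref{claim:motor}]

\textbf{Unconditional bounds.} If $|w_k|\le1$ and $\lambda|u_k|\le2$, then \eqref{eq:grads} holds. In that case $w_{k+1}$ is a convex combination of $w_k$ and a number in $[-1,1]$. For $\lambda=1$, $u_{k+1}$ is a convex combination of $u_k$ and a number of absolute value at most $|w_k|+|d_k|\le2$. By induction these bounds hold for all $k$. Hence $|g_k^w|\le2$, $|g_k^u|\le4$ and $a_k\ge ck^{-\gamma}$.

From now on $k$ is the first step of an epoch, and $l,l'$ range over $k,k+1,k+2$. Each $g_l^w$ is within $12\alpha_0$ of $w_k+\cos(u_k+\omega_{i_l})$, and the squares of these three numbers sum to $3w_k^2+3/2$. So $v^w$ increases by between $1$ and $12$ in each epoch. This gives $b_k\asymp k^{-\gamma}$ and $b_l=b_k(1+O(1/k))$.

\textbf{Decay.} Let $k\le T$ and $m_k=\max\{|w_k|,\lambda|u_k|/2\}\le1$. We have $|w_l-w_k|\le4b_k$ and
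\begin{align}
\lambda|u_{l+1}|\le(1-a_l)\lambda|u_l|+a_l(m_k+Ck^{-\gamma}). \label{eq:ucontr}
\end{align}
Thus $|g_l^u|\le3m_k+Ck^{-\gamma}$ and $|u_l-u_k|\le6\alpha_0m_k+Ck^{-\gamma}$. The three numbers $\cos(u_k+\omega_i)$ sum to zero, so $|\sum_lg_l^w-3w_k|\le m_k+Ck^{-\gamma}$. Combining this with \eqref{eq:ucontr}, we get
\begin{align*}
|w_{k+3}|\le(1-2b_k)m_k+Cb_kk^{-\gamma},\qquad \tfrac\lambda2|u_{k+3}|\le(1-\tfrac\theta2)m_k+C\theta k^{-\gamma},
\end{align*}
where $\theta=1-\prod_l(1-a_l)\ge a_k$. Hence $m_{k+3}\le(1-\theta')m_k+C_3\theta'k^{-\gamma}$ for a constant $C_3$ and some $\theta'\in[ck^{-\gamma},1]$.

If $m_k\le Dk^{-\gamma}$ with $D\ge2C_3$, then $m_{k+3}\le(1-\theta'/2)Dk^{-\gamma}$. Since $\gamma<1$, this is at most $D(k+3)^{-\gamma}$ once $k$ exceeds a constant independent of $D$. Taking $D$ large enough to cover the earlier epochs, we obtain $m_k\le Ck^{-\gamma}$ by induction. The bounds on $w$, $\lambda u$ and $g^u$ follow at all steps up to $T$. They give $v_l^u\le Cl^{1-2\gamma}$, hence $a_l\ge cl^{-\mu}$. They also give $a_l=a_k(1+O(k^{-2\gamma}))$, which proves \eqref{eq:move}.

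\textbf{The force.} We now have $u_l=u_k+O(k^{-\gamma})$ and
\begin{align*}
w_l=w_k-b_k\sum_{l'<l}\cos(u_k+\omega_{i_{l'}})+O(k^{-2\gamma}).
\end{align*}
The three numbers $\sin(u_k+\omega_i)$ sum to zero, so
\begin{align*}
\sum_lw_l\sin(u_l+\omega_{i_l})=-\frac{b_k}2\sum_{l'<l}\big[\sin(2u_k+\omega_{i_l}+\omega_{i_{l'}})+\sin(\omega_{i_l}-\omega_{i_{l'}})\big]+O(k^{-2\gamma}).
\end{align*}
The three sums $i_l+i_{l'}$ are $3$, $4$ and $5$, so the first sines cancel. Moreover $i_l-i_{l'}\equiv\zeta_k(l-l')$ modulo $3$. The second sines therefore add up to
\begin{align*}
-\zeta_k\left(2\sin\frac{2\pi}3+\sin\frac{4\pi}3\right)=-\frac{\sqrt3}2\zeta_k.
\end{align*}
Together with \eqref{eq:grads}, this proves \eqref{eq:force}.
\end{proof}

\begin{proof}[of Claim \ref{claim:easy}]
(i) By scaling, assume $\alpha_0=1/100$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{s_+,1/2\}$. Take
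\begin{align*}
F(w,u)=\varphi(u)+\varphi(w-u)+\varphi(-w-u),\qquad f_i=F+\xi_iw,\qquad (w_1,u_1)=(0,1).
\end{align*}
For $u\ge0$ we have $\partial_uF=\varphi'(u)-\varphi'(|w|-u)$ and $|\partial_wF|=\varphi'(|w|-u)$. Hence $\sqrt2\|\nabla F\|\ge\varphi'(u)$. With $a_k=\alpha_k^u$,
\begin{align*}
u_{k+1}\ge(1-2a_k)u_k+a_k\varphi'(|w_k|),
\end{align*}
so $u_k$ stays positive. Since $1/2\le|g_k^w|\le5/2$, we have $|w_k|+|w_{k+1}|\ge|w_{k+1}-w_k|\ge ck^{-\gamma}$. Using $ca_k\le a_{k+1}\le a_k$, we get $u_{k+2}\ge(1-4a_k)u_k+ca_kk^{-\gamma}$. By induction $u_k\ge c'k^{-\gamma}$ for some $c'>0$, which proves the bound.

(ii) Keep the given $\eta$. Take $f_i(y)=\xi_iy+\sin(\varepsilon y)$ and $y_1=0$, with $\varepsilon=c_0N^{-(1-\gamma)/2}$ and $c_0\le1/2$. Then $|g_k|\ge1/2$, so the step sizes are at most $Ck^{-\gamma}$. By \eqref{eq:abel}, $|y_k|\le C+C\varepsilon k^{1-\gamma}$. For $k\le3N$ this gives $\varepsilon|y_k|\le Cc_0\le1$, provided $c_0$ is small enough. Hence $|F'(y_k)|\ge\varepsilon\cos1$.
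\end{proof}

\end{document}
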